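# Mind Change Complexity of Learning Directed Graphical Models with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A method that learns a causal graph from conditional dependences must retract its answer from time to time as new dependences are detected. For directed acyclic graphs on $p$ nodes, the optimal worst-case number of retractions, or mind changes, is $\binom p2$, and latent confounders do not increase it. In this paper we determine how this number grows when feedback is allowed. We show that: (1) for directed cyclic graphs under d-separation it is $\Theta(p^3)$, even with only one two-node loop; (2) with both feedback and latent confounders it is $2^{\Theta(p)}$, even if all directed edges are known. The cubic upper bound comes from a new score that counts nested d-separations. This score is computable in polynomial time, identifies the Markov equivalence class under faithfulness, and takes the fewest possible values up to a constant factor. We also carry the bounds over to learning from independent samples.

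## 1 Introduction

Conclusions about causal structure are drawn from a growing body of evidence, and a weak dependence that is detected late can overturn them. No consistent method avoids such reversals altogether. Learning theory therefore asks how many reversals the best method needs in the worst case. This number is the *mind change complexity* of the problem [5, 8].

For directed acyclic graphs (DAGs), Schulte, Luo and Greiner [15] proved that the answer is $\binom p2$. Kelly and Mayo-Wilson [6] showed that repeated reversals can also be forced on methods that work from samples. The quadratic bound holds because a DAG can only lose d-separations by gaining adjacencies. The same fact justifies choosing the sparsest graph [13], and it remains true with latent confounders [1, 18].

Many systems contain feedback, and linear systems of this kind are described by directed cyclic graphs (DCGs) under d-separation [17]. Here the argument breaks down. Park and Raskutti [12] gave two DCGs with the same adjacencies and strictly nested d-separations, and proposed counting all d-separations instead of edges. That count bounds the number of mind changes by $\binom p2 2^{p-2}$. Markov equivalence of DCGs has been characterized [2, 14], and it can be identified by a lexicographically ordered vector of counts [16]. With both cycles and confounders, characterizing equivalence is listed as open in [2, 9]. To our knowledge, the mind change complexity has not been determined in either setting.

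We answer both questions. First we prove that DCGs require at least $\frac12\binom p3$ mind changes. Next we introduce a score based on nested d-separations and use it to prove an upper bound of $(p-1)\binom p2$. We then show that latent confounders raise the complexity to at least $2^{\lfloor p/2\rfloor-1}$. Thus feedback and confounding each have a polynomial cost alone and an exponential cost together. We do not determine the leading constant of the cubic or the base of the exponential.

Section 2 reviews definitions and earlier results. Section 3 contains the cubic lower bounds, and Section 4 the new score and the matching upper bound. Section 5 treats latent confounders, and Section 6 treats sampled data. Two proofs are deferred to the appendix.

## 2 Prior work on directed graphs and mind changes

A DCG $G$ is any directed graph without self-loops on a set $V$ of $p$ nodes. We write $u\rightleftarrows v$ when both edges between $u$ and $v$ are present. The set $\mathrm{an}_G(U)$ consists of $U$ and all nodes with a directed path into $U$, so each node is its own ancestor. We abbreviate $\mathrm{an}_G(S\cup\{a,b\})$ to $\mathrm{an}_G(S,a,b)$. A set $A$ is *ancestral* if $\mathrm{an}_G(A)=A$. A *strong component* is a maximal set of nodes that are ancestors of one another.

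The *family* of $v$ is $\{v\}\cup\mathrm{pa}(v)$. For ancestral $A$, the *moral graph* $G^m[A]$ is the undirected graph on $A$ that joins two nodes when both lie in the family of some $v\in A$. We use d-separation only through the following criterion.

**Theorem 2.1** ([7] for DAGs, [17] for DCGs). *Distinct nodes $a,b$ are d-separated given $S\subseteq V\setminus\{a,b\}$ if and only if $S$ meets every path between them in $G^m[\mathrm{an}_G(S,a,b)]$.*

We then call $S$ a *separator* of $a,b$. Let $D_{sep}(G)$ be the set of statements $(\{a,b\},S)$ that hold in $G$. Graphs with the same $D_{sep}$ form a *Markov equivalence class* (MEC). A distribution is *faithful* to $G$ if the statements for which $X_a$ and $X_b$ are independent given $X_S$ are exactly those in $D_{sep}(G)$.

Nodes $a,b$ are *adjacent* if they are joined in $G^m[\mathrm{an}_G(a,b)]$. This covers both real edges and Richardson's virtual edges [14]. The adjacent pairs form the *skeleton*.

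A *mixed graph* is a DCG together with bidirected edges. Each edge $u\leftrightarrow v$ stands for a latent, parentless common parent of $u$ and $v$. The set $D_{sep}$ then consists of the d-separations among observed nodes in the expanded graph.

### 2.1 Mind changes and chains

**Definition 2.2** (Mind change complexity [8, 15]). A *text* for $G$ is an infinite sequence that lists exactly the statements outside $D_{sep}(G)$, in any order, with repetitions and blanks allowed. A *learner* maps each finite sequence to a MEC or to the symbol "?". It *identifies* a class $\mathcal G$ if, on every text for every $G\in\mathcal G$, its output is eventually always the MEC of $G$. A *mind change* occurs when an output other than "?" is followed by a different output. The complexity $\mathrm{mc}(\mathcal G)$ is the least worst-case number of mind changes of a learner that identifies $\mathcal G$.

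A *chain of length $\ell$* is a sequence of graphs with $D_{sep}(G_0)\supsetneq\dots\supsetneq D_{sep}(G_\ell)$.

**Lemma 2.3** ([8, 15]). *For a finite class $\mathcal G$, $\mathrm{mc}(\mathcal G)$ is the length of its longest chain.*

*Proof.* Consider the learner that outputs the MEC of $G$ when the statements seen so far are exactly those outside $D_{sep}(G)$, and outputs "?" if there is no such $G$. Its conjectures form a chain. Each is dropped at most once, and the last is never dropped.

Conversely, fix a chain and any learner that identifies $\mathcal G$. List the dependences of $G_0$, followed by blanks until the learner outputs the MEC of $G_0$. Then do the same for $G_1$, and so on. This produces a text for $G_\ell$ with at least $\ell$ mind changes. ∎

### 2.2 Sparsity for acyclic models

**Theorem 2.4** ([13, 15] for DAGs, [1, 18] with confounders). *If $G,H$ are mixed graphs without directed cycles and $D_{sep}(H)\subsetneq D_{sep}(G)$, then some pair has a separator in $G$ but none in $H$. Consequently DAGs and acyclic mixed graphs both have complexity $\binom p2$.*

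The same value holds for cyclic graphs under $\sigma$-separation, the weaker criterion used for general nonlinear systems, because those independence models are also models of acyclic mixed graphs [11]. It remains to treat cycles under d-separation.

## 3 Long chains of DCG models

We compare graphs with two immediate consequences of Theorem 2.1.

**Lemma 3.1.** *We have $D_{sep}(H)\subseteq D_{sep}(G)$ in each of the following cases:*

- *(a) $G$ is a subgraph of $H$.*
- *(b) $G$ and $H$ have the same ancestral sets, and $G^m[A]\subseteq H^m[A]$ for each of them.*

**Theorem 3.2.**

- *(a) There is a chain of length at least $\frac12\binom p3$ in which every DCG has at most one directed cycle, and that cycle has two nodes.*
- *(b) There is a chain of length $\lfloor p/9\rfloor\lfloor p/3\rfloor^2$ in which all DCGs have the same skeleton and the same ancestral relations.*

*Proof.* (a) We build a chain that starts at the empty graph, by induction on $p$. There is nothing to prove for $p\le2$. Otherwise name the nodes $a_1,\dots,a_m,u,v$, where $m=p-2$. For $0\le i<j\le m$, let $G_{j,i}$ have the edges
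$$u\rightleftarrows v,\qquad a_1,\dots,a_{j-1}\to u,\qquad a_1,\dots,a_i\to v,\qquad a_j\to v .$$
List these graphs after the empty graph, in lexicographic order of $(j,i)$.

For $i+1<j$, the graph $G_{j,i+1}$ adds one edge to $G_{j,i}$. It loses the d-separation of $a_{i+1}$ and $a_j$ given all other nodes.

In $G_{j,j-1}$, the family of $v$ is the whole set $\mathrm{an}(v)=\{a_1,\dots,a_j,u,v\}$. So this graph has the same ancestral sets and moral graphs as the graph with edges $u\rightleftarrows v$ and $a_1,\dots,a_j\to u$. Adding $a_{j+1}\to v$ to the latter gives $G_{j+1,0}$, and loses the d-separation of $a_{j+1}$ and $v$ given $\emptyset$.

By Lemma 3.1 we have a chain of length $\binom{p-1}2$. The d-separations of its last graph are exactly the statements that involve neither $u$ nor $v$.

For a graph $F$ on $a_1,\dots,a_m$, form $F^+$ by adding $u\to v$ and edges from every $a_i$ to both $u$ and $v$. This creates no cycle, and $D_{sep}(F^+)=D_{sep}(F)$. For empty $F$, the graph $F^+$ is equivalent to the last graph above. We can therefore append the chain for $p-2$ nodes. The total length is at least
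$$\binom{p-1}2+\frac12\binom{p-2}3\ \ge\ \frac12\left[\binom{p-1}2+\binom{p-2}2+\binom{p-2}3\right]=\frac12\binom p3 .$$

(b) Let $m=\lfloor p/3\rfloor$. Take parentless nodes $X=\{x_1,\dots,x_m\}$ and $Y=\{y_1,\dots,y_m\}$, and $\lfloor p/9\rfloor$ disjoint triples, each with all six internal edges. Leave the remaining nodes isolated.

A triple is in *state* $c=im+j$, with $0\le i<m$ and $0\le j\le m$, if its three nodes have the external parent sets
$$X,\qquad Y\cup\{x_1,\dots,x_i\},\qquad \{x_{i+1},y_1,\dots,y_j\}.$$
The ancestral relations and the skeleton do not depend on the states. Among the moral edges that a triple contributes, only those between $X$ and $Y$ depend on its state. They are the first $c$ pairs of $X\times Y$ in lexicographic order.

Raising one state by one therefore creates no d-separation, by Lemma 3.1(b). It destroys the d-separation of the next pair given that triple and the rest of $X\cup Y$. Raise each state from $0$ to $m^2$. ∎

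Part (a) reuses a single loop: once all parents share a child, the edges into the other node of the loop can be removed and used again. Part (b) has no acyclic counterpart, since by Theorem 2.4 DAGs with a known skeleton require no mind changes.

## 4 New score: Nested d-separations (NDS)

For an upper bound we need a quantity that decreases at every step of every chain and takes few values.

**Definition 4.1** (NDS score). Let $\psi_G(a,b)$ be the largest number of sets in a nested sequence $S_0\subsetneq\dots\subsetneq S_r$ of separators of $a,b$, or zero if there is no separator. The NDS score is
$$\Psi(G)=\sum_{\{a,b\}}\psi_G(a,b).$$

Clearly $0\le\Psi(G)\le(p-1)\binom p2$.

Let $M_G(a,b)$ be the set of nodes that have no ancestor whose family contains both $a$ and $b$. This set is ancestral. For every ancestral $A$,
$$A\not\subseteq M_G(a,b)\iff a,b\in A\text{ and they are joined in }G^m[A].\tag{1}$$
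In particular, $M_G(a,b)$ contains $a$ and $b$ when they are nonadjacent.

**Lemma 4.2.** *In any DCG:*

- *(a) Adjacent nodes are joined in the moral graph of every ancestral set containing both, and one of them is an ancestor of the other.*
- *(b) Let $a,b$ be nonadjacent. Every separator lies in $M_G(a,b)$. If $A$ is ancestral and $\{a,b\}\subseteq A\subseteq M_G(a,b)$, then $A\setminus\{a,b\}$ is a separator.*
- *(c) If $S$ separates $a,b$ and $A$ is an ancestral set containing $a,b$, then $S\cap A$ separates $a,b$.*
- *(d) A separator $S$ of $a,b$ meets every skeleton path from $a$ to $b$ that lies in $\mathrm{an}_G(S,a,b)$.*

*Proof.* Moral graphs grow with the ancestral set, which gives the first claim of (a). Adjacent nodes $a,b$ lie in the family of some $v\in\mathrm{an}_G(a,b)$. Both are ancestors of $v$, which gives the second claim. Part (b) follows from (1) and Theorem 2.1. For (c), a path in $G^m[\mathrm{an}_G(S\cap A,a,b)]$ lies in $A$ and is also a path in $G^m[\mathrm{an}_G(S,a,b)]$. If it avoids $S\cap A$, it avoids $S$. Part (d) follows from (a). ∎

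We now state the main result of this section. The configurations in its proof are related to those in Richardson's equivalence theorem [14], but we do not use that theorem.

**Theorem 4.3.** *If $G,H$ are DCGs and $D_{sep}(H)\subsetneq D_{sep}(G)$, then $\Psi(H)<\Psi(G)$. Consequently*
$$\frac12\binom p3\ \le\ \mathrm{mc}(\text{DCGs on $p$ nodes})\ \le\ (p-1)\binom p2 .$$

*Proof.* Suppose $D_{sep}(H)\subseteq D_{sep}(G)$. Then $\psi_H\le\psi_G$ for every pair. We assume that equality holds for every pair, and prove $D_{sep}(G)\subseteq D_{sep}(H)$.

By Lemma 4.2(a,b), $\psi$ vanishes exactly on adjacent pairs, so the two skeletons agree. For each nonadjacent pair $a,b$, fix a longest nested sequence $S_0\subsetneq\dots\subsetneq S_r$ of separators in $H$. It is also longest in $G$, so **no separator of $G$ can be added to it**.

By Lemma 4.2(b), $S_r\cup\{a,b\}$ equals both $M_H(a,b)$ and $M_G(a,b)$. We write $M(a,b)$ for this set, which is ancestral in both graphs.

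**Step 1.** *No skeleton path between nonadjacent nodes $a,b$ has its whole interior in $\mathrm{an}_H(a,b)\setminus\mathrm{an}_G(a,b)$.*

Otherwise $S_0$ contains an interior node, by Lemma 4.2(d) in $H$. By Lemma 4.2(c), $S_0\cap\mathrm{an}_G(a,b)$ is then a strictly smaller separator in $G$, and it can be added to the sequence.

**Step 2.** A *detour* consists of a chordless skeleton path $a,w_1,\dots,w_k,b$ with $k\ge1$, and a set $A$ ancestral in $G$, such that
$$\{a,b\}\subseteq A\subseteq M(a,b),\qquad W:=\{w_1,\dots,w_k\}\subseteq\mathrm{an}_H(A)\setminus A .$$
*We claim that there is no detour.* Suppose there is one, and take $k$ minimal.

*(i) $W$ lies in one strong component of $G$.*

Choose a strong component $K$ of $G$ that meets $W$ and has no descendant in $W\setminus K$. Then $A'=\mathrm{an}_G(A\cup(W\setminus K))$ is disjoint from $K$. Take a maximal run of consecutive path nodes in $K$, and let $a',b'\in A'$ be the path nodes on either side of it.

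If $W\not\subseteq K$, then $a'$ or $b'$ lies in $W$, hence outside $A$. By (1), $A\subseteq M(a',b')$. Since $M(a',b')$ is ancestral in $H$, it contains $W$. Since it is ancestral in $G$, it contains $A'$. So the subpath from $a'$ to $b'$ forms a shorter detour with $A'$, a contradiction.

*(ii) $W$ lies in one strong component $L$ of $H$, and $L$ is disjoint from $\mathrm{an}_H(a,b)$.*

By Step 1, $W\not\subseteq\mathrm{an}_H(a,b)$. Among the strong components of $H$ that meet $W\setminus\mathrm{an}_H(a,b)$, choose one, $L$, with no descendant in $W\setminus L$. Take a maximal run of path nodes in $L$, with $a',b'$ on either side.

The set $\mathrm{an}_H(a',b')\setminus\{a',b'\}$ misses $L$. It separates $a',b'$ in $H$, hence also in $G$. By Lemma 4.2(d), the run is not contained in $\mathrm{an}_G(a',b')$. By (i), neither $a'$ nor $b'$ can then lie in $W$. So the run is all of $W$.

*(iii) Some node $y\in A\cap L$ is adjacent to both $a$ and $b$.*

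Take a shortest skeleton path $z_0,\dots,z_m$ from $W$ to $A$ in which each node is an $H$-ancestor of the next. One exists because $W\subseteq\mathrm{an}_H(A)$. By minimality it is chordless, and only its last node $y=z_m$ lies in $A$. By (ii), $W\subseteq\mathrm{an}_H(y)$, and so $y\notin\mathrm{an}_H(a,b)$.

The set $W\cup\{z_0,\dots,z_{m-1}\}$ is connected in the skeleton, has $a,b,y$ as neighbors, and lies in $\mathrm{an}_H(y)\setminus A$. Since $\mathrm{an}_G(a,b,y)\subseteq A$, Step 1 shows that $y$ is adjacent to $a$ and to $b$.

Next, every $z_i$ lies in $\mathrm{an}_G(z_0,y)$. Otherwise some subpath $z_i,\dots,z_j$ with $j\ge i+2$ has its ends in this set and its interior outside it. The ends are nonadjacent and the interior lies in $\mathrm{an}_H(z_j)$, which contradicts Step 1.

Since $z_{m-1}\notin A$, it is not a $G$-ancestor of $y$. Hence it is a $G$-ancestor of $z_0$, and by Lemma 4.2(a) $y$ is a $G$-ancestor of $z_{m-1}$. So $y\in\mathrm{an}_G(z_0)$.

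The set $\mathrm{an}_H(z_0,a,b)$ lies in $\mathrm{an}_H(A)\subseteq M(a,b)$. Removing $a,b$ from it gives a separator in $H$, hence in $G$, that contains $z_0$. Lemma 4.2(d) in $G$, applied to the path $a,y,b$, shows that this separator contains $y$. As $y\notin\mathrm{an}_H(a,b)$, we get $y\in\mathrm{an}_H(z_0)$. Therefore $y\in L$.

*(iv) A separator can be added to the sequence for $a,b$.*

Put $S_{-1}=\emptyset$. Let $i\ge0$ be least with $L\subseteq\mathrm{an}_H(S_i,a,b)$. It exists because $y\in S_r$. Then $S_{i-1}$ misses $L$. By Lemma 4.2(d) in $H$, the set $S_i$ contains $y$ and a node of $W$.

The set $\mathrm{an}_G(S_{i-1})$ misses $W$. This is clear for $i=0$. For $i\ge1$ it would otherwise contain $W$ by (i), and Lemma 4.2(d) would force $S_{i-1}$ to meet $W\subseteq L$.

By Lemma 4.2(c), $T=S_i\cap\mathrm{an}_G(S_{i-1}\cup A)$ is a separator in $G$. It contains $S_{i-1}\cup\{y\}$ and misses $W$. Thus $S_{i-1}\subsetneq T\subsetneq S_i$, and this contradiction proves the claim.

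**Step 3.** Let $S$ separate $x,x'$ in $G$. Put $A=\mathrm{an}_G(S,x,x')$ and $B=\mathrm{an}_H(A)$. Suppose $S$ does not separate $x,x'$ in $H$. Then $H^m[B]$ contains a path from $x$ to $x'$ that avoids $S$.

Since $G^m[A]$ contains no such path, some two successive visits $a,b$ of this path to $A$ are not joined in $G^m[A]$. They are therefore nonadjacent, and $A\subseteq M(a,b)$. Hence $B\subseteq M(a,b)$, so $a,b$ are not joined in $H^m[B]$ either. The segment between them thus has a nonempty interior, which lies in $B\setminus A$.

Let $cd$ be an edge of this segment. If $c,d$ were nonadjacent, then (1) in $H$ would give $B\not\subseteq M(c,d)$, and hence $A\not\subseteq M(c,d)$. By (1) in $G$, both $c$ and $d$ would lie in $A$, which is false. So the segment is a skeleton path. Shortening it along chords gives a detour, contrary to Step 2.

This proves the first assertion. The bounds follow from Lemma 2.3 and Theorem 3.2(a). ∎

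### 4.1 Comparison of NDS to other scores

Although $\Psi$ is defined through exponentially many conditioning sets, it can be computed by maximum flows.

**Lemma 4.4.** *Let $a,b$ be nonadjacent in a DCG $G$. Let $\kappa$ be the size of a minimum $a$–$b$ vertex cut in $G^m[\mathrm{an}_G(a,b)]$. For each strong component $K\subseteq M_G(a,b)\setminus\mathrm{an}_G(a,b)$, let $\phi_K$ be the size of a minimum $a$–$b$ vertex cut in the skeleton restricted to $K\cup\{a,b\}$. Then*
$$\psi_G(a,b)=|M_G(a,b)|-1-\kappa-\sum_K\max(\phi_K-1,0).$$

The proof is in Appendix A.1.

Call a score on a class $\mathcal G$ *consistent* if, for every $G\in\mathcal G$, all its maximizers among the graphs $H\in\mathcal G$ with $D_{sep}(H)\subseteq D_{sep}(G)$ are equivalent to $G$. In other words, maximizing it over the graphs that a faithful distribution is Markov to recovers the true MEC. The score may take values in any totally ordered set.

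**Theorem 4.5.**

- *(a) Every consistent score on $\mathcal G$ takes more than $\mathrm{mc}(\mathcal G)$ values.*
- *(b) On DCGs, $\Psi$ is consistent and computable in polynomial time, and its number of values is optimal up to a constant factor.*

*Proof.* Let $s^*(G)$ be the maximum score among graphs $H$ with $D_{sep}(H)\subseteq D_{sep}(G)$. If $D_{sep}(G')\subsetneq D_{sep}(G)$, then a maximizer for $G'$ is a candidate for $G$ that is not equivalent to $G$. So $s^*(G')<s^*(G)$, and (a) follows from Lemma 2.3. Part (b) follows from (a), Theorem 4.3 and Lemma 4.4. ∎

Part (a) rules out, for large $p$, every score on DCGs with $O(p^2)$ values. This includes the number of real edges, the number of adjacencies and the dimension of the linear Gaussian model.

## 5 DCG models with latent confounders

Let $A$ be an ancestral set of a mixed graph. A *district* of $A$ is a connected component of $A$ under the bidirected edges. The *augmented graph* of $A$ joins two nodes when both lie in $D\cup\mathrm{pa}(D)$ for some district $D$.

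These are exactly the observed pairs that are connected, in the moral graph of the expanded graph, by a path with only latent interior nodes. Latent nodes are never conditioned on. Hence Theorem 2.1 and Lemma 3.1 hold for mixed graphs with augmented graphs in place of moral graphs.

Our construction makes a conditioning set act as a binary string. Mogensen [10] used cycles for a related purpose in a hardness reduction for local independence graphs.

**Theorem 5.1.** *For $p\ge2$,*
$$2^{\lfloor p/2\rfloor-1}\ \le\ \mathrm{mc}(\text{mixed graphs on $p$ nodes})\ \le\ \binom p2 2^{p-2}.$$
*Moreover, there is a chain of $2^{\lfloor p/2\rfloor-1}$ graphs that all have the same directed edges, and these edges form disjoint two-node loops.*

*Proof.* The count $|D_{sep}(G)|$ of [12] decreases along every chain, which gives the upper bound.

For the lower bound, let $k=\lfloor p/2\rfloor-1$. Take nodes $u_0,\dots,u_k$ and $v_0,\dots,v_k$, and one isolated node if $p$ is odd. For $t\in\{0,1\}^k$ and $1\le i\le k$, let $\pi(i)$ be the largest $j<i$ with $t_j=1$, or $0$ if there is none. The graph $G_t$ has the edges

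- $u_i\rightleftarrows v_i$ for $1\le i\le k$;
- $v_i\leftrightarrow v_j$ for $0\le i<j\le k$;
- $u_i\leftrightarrow u_{\pi(i)}$ for $1\le i\le k$;
- $u_i\leftrightarrow v_i$ for each $i\ge1$ with $t_i=0$.

We may ignore the isolated node. The ancestral sets do not depend on $t$. Each is a union of loops $W_i=\{u_i,v_i\}$ with $i\ge1$, possibly together with $u_0$ and $v_0$. Fix one such set $A$, and let $z\in\{0,1\}^k$ record which loops it contains.

The nodes $v_i\in A$ lie in one district, and $u_i$ is a parent of $v_i$ for $i\ge1$. So $A\setminus\{u_0\}$ is a clique in the augmented graph, whatever $t$ is.

Suppose $u_0\in A$, and let $D$ be its district. Since $u_0$ has no children, its neighbors are the loops that meet $D$, together with $v_0$ if $v_0\in D$. We compare strings lexicographically. If $z\ne t$, let $i$ be the first position at which they differ.

- If $z=t$, then $D$ consists of $u_0$ and the nodes $u_j$ with $t_j=1$.
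- If $z<t$, then $t_i=1$ and $u_i\notin A$. Every $j>i$ has $\pi(j)\ge i$. So $D$ consists of $u_0$ and the nodes $u_j$ with $j<i$ and $t_j=1$.
- If $z>t$, then $t_i=0$ and $u_i\in A$. So $D$ contains $u_{\pi(i)}$, $u_i$ and $v_i$, and hence every $v_j\in A$.

In all three cases,
$$u_0\text{ is joined to a loop }W_j\subseteq A\iff(z_1,\dots,z_j)\ge(t_1,\dots,t_j),$$
$$u_0\text{ is joined to }v_0\in A\iff z>t .$$
Both conditions remain true when $t$ decreases. By Lemma 3.1(b), $t'<t$ implies $D_{sep}(G_{t'})\subseteq D_{sep}(G_t)$.

The inclusion is strict, because $\bigcup_{j:z_j=1}W_j$ separates $u_0,v_0$ in $G_t$ exactly when $z\le t$. So the $2^k$ graphs form a chain. The empty set separates $u_0,v_0$ in all of them, so appending a complete DAG gives length $2^k$. ∎

By Theorem 4.5(a), every consistent score on mixed graphs takes exponentially many values. In particular, no polynomially bounded integer count can play the role that the number of edges plays for DAGs. The table summarizes the mind change complexity under d-separation.

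| | No confounders | Latent confounders |
|---|---|---|
| Acyclic | $\binom p2$ (Theorem 2.4) | $\binom p2$ (Theorem 2.4) |
| Feedback | $\Theta(p^3)$ (Theorem 4.3) | $2^{\Theta(p)}$ (Theorem 5.1) |

## 6 Results for sampled data

In this section the learner receives independent samples instead of a text. Let $\mathcal G$ be the class of all DCGs or of all mixed graphs on $V$, and put $h=\mathrm{mc}(\mathcal G)$. Let $\mathcal P_q$ be the set of centered nonsingular Gaussian laws, with each $X_v\in\mathbb R^q$, that are faithful to some graph in $\mathcal G$. A learner is *consistent* if, under every law in $\mathcal P_q$, its output is the true MEC with probability tending to one.

**Theorem 6.1.** *Let $0<\varepsilon<1$.*

- *(a) If $q\ge h$, then for every consistent learner there is a law in $\mathcal P_q$ under which it makes at least $h$ mind changes with probability at least $1-\varepsilon$.*
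- *(b) For every $q$, there is a consistent learner that, under every law in $\mathcal P_q$, makes at most $h$ mind changes with probability at least $1-\varepsilon$.*

The proof is in Appendix A.2. Part (a) applies to every method whose consistency rests on faithfulness alone. It uses vector-valued variables, and we make no such claim for the narrower model of linear equations in scalar Gaussian variables.

## Appendix

### A.1 Proof of Lemma 4.4

We first construct a sequence of the stated size. Start with a minimum cut in $G^m[\mathrm{an}_G(a,b)]$, and add the other nodes of $\mathrm{an}_G(a,b)\setminus\{a,b\}$ one at a time. All these sets are separators.

Then process the components $K$ in topological order. For each, add a minimum cut of size $\phi_K$ in one step, if it is nonempty, and add the rest of $K$ one node at a time.

To see that these sets are separators, let $A$ be the ancestral set completed before $K$. A connecting path would lie in $G^m[A\cup K]$ and have its interior in $K$. That interior is nonempty by (1). Each edge of the path has an endpoint in $K$, so it comes from the family of a node of $K$. That node is an ancestor of the endpoint, so the edge belongs to the skeleton. The cut therefore blocks the path. Counting the sets gives the stated value.

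Conversely, a longest sequence $S_0\subsetneq\dots\subsetneq S_r$ ends at $M_G(a,b)\setminus\{a,b\}$. Hence
$$r+1=|M_G(a,b)|-1-|S_0|-\sum_{i=1}^r\bigl(|S_i\setminus S_{i-1}|-1\bigr).$$
By Lemma 4.2(c), $S_0$ has at least $\kappa$ nodes in $\mathrm{an}_G(a,b)$.

Assign each $K$ to the first $i$ with $K\subseteq\mathrm{an}_G(S_i,a,b)$. By Lemma 4.2(d), $S_i$ contains at least $\phi_K$ nodes of $K$, while earlier sets contain none. So the sum of $\max(\phi_K-1,0)$ over the components assigned to $i$ is at most $|S_0|-\kappa$ for $i=0$, and at most $|S_i\setminus S_{i-1}|-1$ for $i\ge1$. This gives the matching upper bound. ∎

### A.2 Proof of Theorem 6.1

(a) We combine the forcing argument of [6] with the product construction of [3].

In the linear model with independent errors on a DCG, a partial correlation vanishes for all parameter values if and only if the corresponding d-separation holds [17]. Partial covariances are rational functions of the parameters, so faithful parameters are dense. Taking small coefficients and error variances near one gives faithful scalar Gaussian laws arbitrarily close to $N(0,I_p)$. Marginalizing the latent nodes gives the same conclusion for mixed graphs.

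Let $G_0,\dots,G_h$ be a longest chain. We may take $G_0$ to be empty. View the $q$ coordinates of the variables as independent layers, and put
$$P_t=Q_1\otimes\dots\otimes Q_t\otimes N(0,I_p)^{\otimes(q-t)},$$
where $Q_s$ is a scalar Gaussian law faithful to $G_s$. A conditional independence holds under $P_t$ if and only if it holds in every layer. Since the d-separations are nested, $P_t$ is faithful to $G_t$.

Let $\eta=\varepsilon/(h+1)^2$. Given $P_t$, choose a sample size $n_t$, larger than the earlier ones, at which the learner outputs the MEC of $G_t$ with $P_t$-probability at least $1-\eta$. Then choose $Q_{t+1}$ so close to $N(0,I_p)$ that $P_{t+1}^{\otimes n_t}$ and $P_t^{\otimes n_t}$ are within $\eta$ in total variation.

By the triangle inequality, under $P_h$ the output at time $n_t$ is the MEC of $G_t$ with probability at least $1-(h+1)\eta$. A union bound over $t=0,\dots,h$ proves (a).

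(b) We accept only dependences that have been verified at a summable error level, in the spirit of [4]. Let $\widehat\Sigma_n$ be the sample second moment matrix, and put
$$C_n=\{\Sigma\succ0:(1-\delta_n)\Sigma\preceq\widehat\Sigma_n\preceq(1+\delta_n)\Sigma\}.$$
The probability that $C_n$ misses the true covariance $\Sigma^*$ does not depend on $\Sigma^*$. By Gaussian concentration we can choose $\delta_n\to0$ so that it is at most $\varepsilon/(2n^2)$.

At time $n$, take the least $s\le n$ for which $C_s\cap\dots\cap C_n$ is nonempty. Let $R_n$ be the set of conditional dependences that hold throughout this intersection. Output the MEC whose dependences are exactly $R_n$. Output "?" if there is no such $s$ or no such MEC.

Almost surely, only finitely many $C_j$ miss $\Sigma^*$, and $C_n$ shrinks to $\Sigma^*$. Each $C_j$ is closed in the positive definite cone, so for large $n$ the set $C_n$ is disjoint from every $C_j$ that misses $\Sigma^*$. The intersection then contains $\Sigma^*$, and $R_n$ contains only true dependences. Dependence is an open condition, so eventually $R_n$ contains all of them. The learner is therefore consistent.

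With probability at least $1-\varepsilon$, every $C_n$ contains $\Sigma^*$. On that event $s=1$ at all times, and $R_n$ increases to the true set of dependences. The conjectures then form a chain, so there are at most $h$ mind changes. ∎
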